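# When Are Kernel Tests of Equivalence Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel equivalence tests certify that two distributions are close in a Maximum Mean Discrepancy or a kernel Stein discrepancy. The margin that matters to a user is often stated in another discrepancy. We determine when a kernel test can certify such a margin as well as any other test can. The answer is a geometric property of the discrepancy, *cotype 2*. For every discrepancy of cotype 2, every nominal distribution and every sample size, we find the smallest certifiable margin over bounded densities up to constants, and construct a kernel that attains it. Conversely, if kernel tests are optimal for a discrepancy and its sliced versions, then it has cotype 2. In general, the worst-case loss from using a kernel on $d$ letters is $d^{1/4-1/(2q)+o(1)}$, where $q$ is the cotype exponent.

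## 1 Introduction

Equivalence testing asks whether data show that an unknown distribution $Q$ is close to a nominal distribution $P$. Given independent observations $X_1,\dots,X_n$ from $Q$, a discrepancy $D$ and a margin $\theta>0$, the hypotheses are
$$H_0:\ D(Q,P)\ge\theta\qquad\text{against}\qquad H_1:\ D(Q,P)<\theta. \tag{1}$$
Liu and Gandy (2026) constructed tests of (1) when $D$ is a Maximum Mean Discrepancy (MMD) or a kernel Stein discrepancy (KSD). They selected $\theta$ so that their test attains a prescribed power. They left open how to treat other discrepancies, and how to relate a kernel margin to the criteria used in applications.

These two questions are linked. Suppose the criterion is total variation, a Wasserstein distance, or a matrix norm of the difference between second moments. One can look for a kernel whose MMD is small only when $D$ is small, and then run a kernel test. Replacing $D$ by a Hilbert norm may distort it severely, so it is unclear whether this can compete with a test designed for $D$.

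We show that one constant, the cotype 2 constant of $D$, decides the matter. Our contributions are listed below, with examples in Table 1.

1. For every $D$ of cotype 2, we identify the smallest margin that any test can certify, for each $P$ and $n$. A kernel test attains it, in both the one-sample and two-sample settings (Theorems 2 and 3).
2. We prove a converse. The worst-case loss of kernel tests over the sliced versions of $D$ equals its cotype 2 constant, up to constants and the square root of its logarithm (Theorem 4).
3. For an arbitrary $D$, we find the exact exponent at which this loss grows with the size of the sample space (Theorem 5).

| Discrepancy | Cotype | Best kernel test | Reference |
|---|---|---|---|
| MMD, KSD | 2 | Optimal | Section 6.1 |
| Total variation, $W_1$ on the line, sliced $W_1$ | 2 | Optimal | Section 6.2 |
| $L^p$ or Schatten-$p$ norm of mean features, $1\le p\le2$ | 2 | Optimal | Theorem 2 |
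| $L^q$ norm of mean features, $2<q\le\infty$ | $q$ | Can lose $d^{1/4-1/(2q)+o(1)}$ | Theorem 5 |

*Table 1: Consequences of the main results. Optimality is up to constants that do not depend on $P$ or $n$.*

Section 2 gives definitions and related work. Sections 3 and 4 treat one-sample and two-sample testing. Section 5 contains the characterization, and Section 6 contains examples. Proofs are in the appendices.

## 2 Background

Throughout, $n\ge2$, $\alpha,\beta\in(0,1/3]$ and $M\ge2$. The positive constants $c,c'$ depend only on $\alpha,\beta,M$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(P)$, and $\Pi f=f-Pf$. The variables $g_1,g_2,\dots$ are independent standard normals.

### 2.1 Discrepancies and Cotype

A *discrepancy* is $D(Q,P)=\|Q-P\|_D$, where $\|\cdot\|_D$ is a nonzero seminorm on a vector space of finite signed measures with total mass zero. This includes the integral probability metrics $\sup_{\varphi\in\mathcal F}|Q\varphi-P\varphi|$. For a function $f$, write $\|f\|_D=\|(\Pi f)P\|_D$.

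**Assumption 1.** The seminorm $f\mapsto\|f\|_D$ is defined and continuous on $L^2(P)$.

For an integral probability metric, this says that $\sup_{\varphi\in\mathcal F}\mathrm{Var}_P(\varphi)<\infty$.

For $q\in[2,\infty]$, the *cotype $q$ constant* $C_q(D)\in[1,\infty]$ is the least $C$ such that
$$\Big(\sum_j\|\delta_j\|_D^q\Big)^{1/q}\le C\Big(\mathbb E\Big\|\sum_jg_j\delta_j\Big\|_D^2\Big)^{1/2} \tag{2}$$
for every finite family $(\delta_j)$. We say that $D$ has cotype $q$ if $C_q(D)<\infty$. Always $C_\infty(D)=1$. The *cotype exponent* is $q(D)=\inf\{q:C_q(D)<\infty\}$.

If $\|\delta\|_D=\|\int\Phi\,d\delta\|_E$ for a feature map $\Phi$ into a Banach space $E$, then $D$ inherits the cotype of $E$. For $1\le p\le 2$, the spaces $L^p$ have cotype 2, and so do the Schatten classes $S_p$ (Tomczak-Jaegermann, 1974).

A *sliced version* of $D$ is a discrepancy of the form
$$\|\delta\|_{D'}^2=\int\|T_\omega\delta\|_D^2\,\lambda(d\omega).$$
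Here $\lambda$ is a probability measure, and the $T_\omega$ are Markov kernels from a new sample space to the original one. Random projections give the usual sliced divergences (Nadjahi et al., 2020), and the identity gives $D$ itself. Minkowski's inequality in $\ell_{q/2}$ and Fubini's theorem give
$$C_q(D')\le C_q(D). \tag{3}$$

### 2.2 Minimal Equivalence Margins

**Assumption 2.** The distribution $Q$ satisfies $Q\le MP$.

This is the usual bounded-density condition. It is preserved by every Markov chain with invariant law $P$. Some restriction is needed for unbounded features, by the argument of Bahadur and Savage (1956). Proposition 6 removes it on finite sample spaces for large $n$. Assumptions 1 and 2 are otherwise in force throughout.

A possibly randomized test *certifies the margin $\theta$* if it has two properties:

- it rejects $H_0$ with probability at most $\alpha$ under every $Q$ with $D(Q,P)\ge\theta$;
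- it rejects $H_0$ with probability at least $1-\beta$ when $Q=P$.

This is the minimal-effect criterion of Liu and Gandy (2026, Section 5) with $\theta'=0$, except that the Type-I error is controlled uniformly and in finite samples. Let $\theta_n^*$ be the infimum of the certifiable margins.

A *kernel test* rejects $H_0$ when
$$U_n=\frac1{n(n-1)}\sum_{i\ne j}k(X_i,X_j)\le\tau. \tag{4}$$
Here $k$ is positive semidefinite and, like a Stein kernel, centred under $P$, so that $\mathbb EU_n=\mathrm{MMD}^2(Q,P;k)$. Both $k$ and $\tau$ may depend on $D,P,n,\theta$, but not on the data. Let $\theta_n^{\rm ker}$ be the infimum of the margins certified by kernel tests.

### 2.3 Other Related Work

After the hypotheses are exchanged, $\theta_n^*$ is the local minimax separation radius of goodness-of-fit testing (Ingster and Suslina, 2003). It has mostly been studied one discrepancy at a time.

Closest to our Theorem 2 are the results for total variation by Valiant and Valiant (2017), Diakonikolas and Kane (2016) and Balakrishnan and Wasserman (2019). Chhor and Carpentier (2022) treat $\ell_p$ distances between probability vectors for $1\le p\le2$. These works use weighted chi-square statistics and exploit the coordinate structure of the norm. Deng et al. (2017) give nearly instance-optimal Wasserstein tests under a doubling condition. We need no coordinate structure, although unlike the multinomial results we impose Assumption 2.

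Kernel tests are known to be optimal against various smooth alternatives separated in $L^2$ (Balasubramanian et al., 2021; Li and Yuan, 2019). In Gaussian models, Neykov (2023), Jia and Polyanskiy (2025) and Abdalla et al. (2026) relate detection to the geometry of the set of signals. Bun et al. (2026) study testing against classes of distinguishers. We are not aware of an earlier characterization of the discrepancies for which kernel tests are optimal.

Our proofs borrow three ideas from Banach space theory:

- Replacing a random vector by a Gaussian with the same covariance is a standard use of type and cotype. Bhattiprolu et al. (2021) use it for quadratic optimization.
- Our truncation step follows the extrapolation arguments for 2-summing operators (Dubinsky et al., 1972; Maurey, 1974).
- The converse uses the classical device of placing independent copies of an $E$-valued vector in $L^2(E)$.

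## 3 One-Sample Equivalence Tests

Call a strongly measurable random element $Y$ of $L^2(P)$ *admissible* if
$$\mathbb E\,Y(x)^2\le1\ \text{ for $P$-almost every }x,\qquad \|\mathbb E\,Y\otimes Y\|_{\rm HS}\le\frac1n .$$
Define
$$R_n=\sup\big\{(\mathbb E\|Y\|_D^2)^{1/2}:\ Y\text{ admissible}\big\}. \tag{5}$$
This is finite by Assumption 1. One should think of $Y$ as a random perturbation of the density, constrained only through its second moments.

### 3.1 A Kernel Adapted to the Discrepancy

Set
$$s=\frac{128M}\alpha+\frac{32M}{\sqrt\beta},\qquad\tau=\frac{8M}{n\sqrt\beta},\qquad A_\theta=\{f:\ Pf=0,\ |f|\le M,\ \|f\|_D\ge\theta\}.$$

**Algorithm 1.**

1. Let $\Gamma_\theta$ be the element of least Hilbert–Schmidt norm in the closed convex hull of $\{f\otimes f:f\in A_\theta\}$.
2. Let $k$ be the kernel of the operator $\Gamma_\theta/\|\Gamma_\theta\|_{\rm HS}$. If $A_\theta$ is empty, let $k=0$.
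3. Reject $H_0$ if $U_n\le\tau$.

**Proposition 1.** *For every discrepancy $D$ and every $\theta>\max(M,\sqrt s)R_n$, Algorithm 1 is a well-defined kernel test that certifies the margin $\theta$.*

The proof is in Appendix B.1. It shows that $D(Q,P)\ge\theta$ implies $\mathrm{MMD}^2(Q,P;k)\ge s/n$. Algorithm 1 is thus an MMD equivalence test whose conclusion can be read in the units of $D$.

### 3.2 Optimality

**Theorem 2 (Minimal margin).** *Suppose $C=C_2(D)<\infty$. For every $P$ and $n$,*
$$\frac{R_n}{64\,C\sqrt{\log(26C)}}\ \le\ \theta_n^*\ \le\ \theta_n^{\rm ker}\ \le\ \max(M,\sqrt s)\,R_n .$$

The proof is in Appendix B.2, and the idea is as follows. A perturbation that is extremal for (5) is hidden from kernel tests. It may, however, take only a few values, in which case a search would find it. We therefore replace it by a Gaussian process with the same covariance, and cotype 2 keeps this process far from zero in $D$.

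The process must then be truncated to give a density. In a general norm, truncation could remove most of the discrepancy. It does not do so here, because the part removed is a small multiple of an admissible perturbation and so is controlled by $R_n$ itself.

**Remark 2.1.** The lower bound uses only densities between $1/2$ and $3/2$. It therefore also holds without Assumption 2.

## 4 Two-Sample Equivalence Tests

Now let $P$ be only a reference measure. We observe $X_1,\dots,X_n$ from $Q$ and, independently, $X'_1,\dots,X'_{n'}$ from $Q'$, where $n'\ge n$. Both laws are unknown and satisfy Assumption 2. We require level $\alpha$ whenever $D(Q,Q')\ge\theta$, and power $1-\beta$ whenever $Q=Q'$.

In Algorithm 1, replace the summand of $U_n$ by
$$k(X_i,X_j)+k(X_i',X_j')-k(X_i,X_j')-k(X_j,X_i'). \tag{6}$$

**Theorem 3.** *This test certifies every $\theta>\max(M,\sqrt s)R_n$. If $C_2(D)<\infty$, no two-sample test certifies a margin below the lower bound of Theorem 2.*

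The proof is in Appendix B.3.

## 5 The Price of Using a Kernel

We return to one-sample testing. Let $\Delta(D)\in[0,\infty]$ be the least constant such that
$$\theta_n^{\rm ker}\le\Delta(D)\,\theta_n^*$$
for every sliced version of $D$, every nominal distribution and every $n$. Define $\Delta_d(D)$ in the same way, using only sample spaces with at most $d$ points.

**Theorem 4 (Characterization).** *For every discrepancy $D$,*
$$c\,C_2(D)\ \le\ \Delta(D)\ \le\ c'\,C_2(D)\sqrt{\log(26\,C_2(D))}.$$
*In particular, kernel tests are optimal up to a constant for all sliced versions of $D$ if and only if $D$ has cotype 2.*

**Theorem 5 (Growth of the price).** *For every discrepancy $D$,*
$$\lim_{d\to\infty}\frac{\log\Delta_d(D)}{\log d}=\frac14-\frac1{2q(D)} .$$

The proofs are in Appendices B.5 and B.6.

**Remark 5.1.** Both lower bounds apply to every test that thresholds a polynomial of degree at most two in the empirical measure. They therefore cover V-statistics and indefinite kernels. The lower bound of Theorem 5 uses a single Markov kernel, with no averaging over slices.

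On finite sample spaces, these conclusions extend to the unrestricted null hypothesis.

**Proposition 6.** *Let the sample space be finite, let $P$ have full support, and let $Q$ range over all distributions. Then Theorem 2 holds for all sufficiently large $n$, with the constants for $M=2$. Theorems 4 and 5 also hold when the price is defined as the supremum of $\limsup_n\theta_n^{\rm ker}/\theta_n^*$ over such problems.*

The proof is in Appendix B.7.

## 6 Examples

### 6.1 MMD and KSD

Here $\|f\|_D^2=\langle f,Hf\rangle$, where $H$ is the integral operator of the centred kernel or the Stein kernel. Let $\lambda_j$ be its eigenvalues. Cauchy–Schwarz gives $R_n^2\le\|H\|_{\rm HS}/n$.

If the diagonal of the kernel is at most $n\|H\|_{\rm HS}$, the Gaussian element with covariance $H/(n\|H\|_{\rm HS})$ is admissible. In that case
$$R_n=n^{-1/2}\Big(\sum_j\lambda_j^2\Big)^{1/4}.$$
The bootstrap margin of Liu and Gandy (2026) is asymptotically of order $n^{-1/2}(\sum_j\lambda_j)^{1/2}$. With $d$ equal eigenvalues, it is larger by a factor of order $d^{1/4}$.

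### 6.2 Discrepancies of $L^1$ Type

Let $\|\delta\|_D=\int|\delta\varphi_t|\,\lambda(dt)$. This covers total variation on a countable space, $W_1$ on the line and sliced $W_1$. For $\Gamma=\mathbb E\,Y\otimes Y$, put $\sigma_\Gamma(t)^2=\langle\Pi\varphi_t,\Gamma\Pi\varphi_t\rangle$.

Minkowski's inequality gives $(\mathbb E\|Y\|_D^2)^{1/2}\le\int\sigma_\Gamma\,d\lambda$. A centred Gaussian element with covariance $\Gamma$ has expected norm $\sqrt{2/\pi}\int\sigma_\Gamma\,d\lambda$. Hence $C_2(D)\le\sqrt{\pi/2}$ and
$$\theta_n^*\asymp\sup_\Gamma\int\sigma_\Gamma\,d\lambda, \tag{7}$$
which is a concave maximization over admissible covariances. It can sometimes be solved explicitly.

**Proposition 7.** *Let $D=W_1$ on $\mathbb R$, and let $P$ have finite variance and a continuous distribution function $F$. For $j\ge1$, let $L_j$ be the Lebesgue measure of*
$$I_j=\{t:\ 2^{-j-1}<\min(F(t),1-F(t))\le2^{-j}\}.$$
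*Then, uniformly in $P$ and $n$,*
$$\theta_n^*\asymp w_n:=\sup\Big\{\sum_j2^{-j}L_ja_j:\ 0\le a_j\le1,\ \sum_j4^{-j}a_j^4\le n^{-2}\Big\}.$$
*In particular, $\theta_n^*=O(n^{-1/2})$ if and only if $\sum_j(2^{-j/2}L_j)^{4/3}<\infty$.*

The proof is in Appendix B.8. By comparison, the expected $W_1$ error of the empirical measure is $O(n^{-1/2})$ if and only if $\sum_j2^{-j/2}L_j<\infty$ (Bobkov and Ledoux, 2019).

## 7 Conclusion

A kernel test certifies equivalence at the best possible margin, up to constants, for every discrepancy of cotype 2. For families closed under slicing, this condition is also necessary. The following questions are not settled here.

- **Slicing.** We do not know whether Theorem 4 holds with a single Markov kernel, or whether its logarithmic factor is needed.
- **Computation.** We give no general efficient method for the first step of Algorithm 1.
- **Power away from $P$.** Requiring power on a whole ball of radius comparable to $\theta$ is a tolerant testing problem, which our results do not cover.

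## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Balakrishnan, S. and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Ann. Statist.* 47.

Balasubramanian, K., Li, T. and Yuan, M. (2021). On the optimality of kernel-embedding based goodness-of-fit tests. *J. Mach. Learn. Res.* 22.

Bhattiprolu, V., Lee, E. and Naor, A. (2021). A framework for quadratic form maximization over convex sets through nonconvex relaxations. *STOC*.

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261.

Bun, M., Desai, R. and Ferreira Pinto Jr., R. (2026). Testing distributions against bounded distinguishers. arXiv:2607.15645.

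Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Chhor, J. and Carpentier, A. (2022). Sharp local minimax rates for goodness-of-fit testing in multivariate binomial and Poisson families and in multinomials. *Math. Stat. Learn.* 5.

Deng, S., Li, W. and Wu, X. (2017). Wasserstein identity testing. arXiv:1710.10457.

Diakonikolas, I. and Kane, D. (2016). A new approach for testing properties of discrete distributions. *FOCS*.

Dubinsky, E., Pełczyński, A. and Rosenthal, H. P. (1972). On Banach spaces $X$ for which $\Pi_2(\mathcal L_\infty,X)=B(\mathcal L_\infty,X)$. *Studia Math.* 44.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

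Li, T. and Yuan, M. (2019). On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. arXiv:1909.03302.

Liu, X. and Gandy, A. (2026). Kernel tests of equivalence. arXiv:2603.10886.

Maurey, B. (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11.

Maurey, B. and Pisier, G. (1976). Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.* 58.

Nadjahi, K., Durmus, A., Chizat, L., Kolouri, S., Shahrampour, S. and Şimşekli, U. (2020). Statistical and topological properties of sliced probability divergences. *NeurIPS*.

Neykov, M. (2023). Signal detection with quadratically convex orthosymmetric constraints. arXiv preprint.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Tomczak-Jaegermann, N. (1974). The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. *Studia Math.* 50.

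Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.* 46.

## A Supplementary Background and Results

### A.1 Published Results

Let $g,h,h'$ be independent standard Gaussian vectors. We use the following facts.

**(F1)** (Pisier, 1986.) If $\phi$ is $C^1$ and Lipschitz with $\mathbb E\phi(g)=0$, then $\mathbb Ee^{\phi(g)}\le\mathbb E\exp(\frac\pi2\nabla\phi(g)^\top h)$.

**(F2)** (Gaussian covariance identity.) Let $(U,V)$ be centred and jointly Gaussian, and let $r$ be $C^1$ and Lipschitz. With $V'$ an independent copy of $V$,
$$\mathrm{Cov}(r(U),r(V))=\mathrm{Cov}(U,V)\int_0^1\mathbb E\big[r'(U)\,r'(tV+\sqrt{1-t^2}\,V')\big]dt .$$

**(F3)** (Carbery and Wright, 2001.) If $p$ has degree at most two and $\mathbb Ep(g)^2\ge1$, then $\Pr(|p(g)|\le\varepsilon)\le c_0\sqrt\varepsilon$ for an absolute constant $c_0$.

**(F4)** (Maurey and Pisier, 1976.) An infinite-dimensional Banach space with cotype exponent $q$ contains $(1+\varepsilon)$-isomorphic copies of $\ell_q^m$ for all $m$ and $\varepsilon>0$. Gaussian and Rademacher variables define the same exponent.

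We also use $\Pr(|g_1|>t)\le e^{-t^2/2}$, and the identity $\mathbb E\exp(h^\top Bh')=\det(I-B^\top B)^{-1/2}$ for $\|B\|_{\rm op}<1$.

### A.2 Three Lemmas

**Lemma 8.** *Let $K$ be a positive semidefinite operator with kernel $k$, such that $K1=0$ and $\|K\|_{\rm HS}\le1$. Let $Q,Q'\le MP$ and $f=d(Q-Q')/dP$. Let $U_n$ be the two-sample statistic built from (6), or the statistic (4) with $Q'=P$.*

1. *If $f=0$, then $\Pr(U_n\le\tau)\ge1-\beta$.*
2. *If $\langle f,Kf\rangle\ge s/(2n)$, then $\Pr(U_n\le\tau)\le\alpha$.*

*Proof.* The mean of $U_n$ is $\mu=\langle f,Kf\rangle$. The conditional mean of a summand given its first argument is $Kf(X)-Kf(X')$, or $Kf(X)$ in the one-sample case. Its variance is at most $2M\|Kf\|_2^2\le2M\mu$. A summand has second moment at most $16M^2$. The variance formula for U-statistics gives
$$\mathrm{Var}(U_n)\le8M\mu/n+64M^2/n^2 .$$
Chebyshev's inequality proves the first claim. In the second case, $\mu\ge2\tau$ and $n\mu\ge64M/\alpha$. The probability is therefore at most $4\mathrm{Var}(U_n)/\mu^2\le\alpha/2+\alpha^2/16\le\alpha$. ∎

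**Lemma 9.** *For every seminorm $N$ on $\mathbb R^J$, $\Pr\big(N(g)^2\ge\frac12\mathbb EN(g)^2\big)\ge1/20$.*

*Proof.* Let the unit vector $v$ maximize $N$, so that $N(v)$ is the Lipschitz constant of $N$. Conditioning on $v^\top g$ and applying Jensen's inequality gives $N(v)^2\le\mathbb EN^2$. The Gaussian Poincaré inequality then gives $\mathrm{Var}(N^2)\le4(\mathbb EN^2)^2$. Apply the Paley–Zygmund inequality. ∎

The next lemma is a form of Ingster's second-moment method.

**Lemma 10.** *Let $f$ be a random function with $Pf=0$. Let $\mathcal A$ be an event on which $|f|\le1$ and $\|f\|_D\ge\theta$. Let $(f',\mathcal A')$ be an independent copy, and put $F=n\langle f,f'\rangle$. If*
$$\mathbb E\big[(e^F-1)^2\,1_{\mathcal A}1_{\mathcal A'}\big]\le\eta^2\qquad\text{and}\qquad\eta<\tfrac49\Pr(\mathcal A),$$
*then $\theta_n^*\ge\theta$.*

*Proof.* Conditionally on $\mathcal A$, the law $Q=(1+f)P$ belongs to $H_0$. Let $\bar Q$ be the resulting mixture of the laws $Q^n$. Since $1+\langle f,f'\rangle\ge0$ on $\mathcal A\cap\mathcal A'$,
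$$\chi^2(\bar Q,P^n)=\mathbb E[(1+\langle f,f'\rangle)^n-1\mid\mathcal A\cap\mathcal A']\le\mathbb E[e^F-1\mid\mathcal A\cap\mathcal A']\le\frac{\eta}{\Pr(\mathcal A)} .$$
The total variation distance is at most $\frac12\sqrt{\chi^2}<1/3\le1-\alpha-\beta$. So no test certifies $\theta$ or a smaller margin. ∎

## B Proofs

### B.1 Proof of Proposition 1

Let $\rho_n$ be the supremum of those $\theta>0$ for which some finitely supported random $f\in A_\theta$ satisfies $\|\mathbb Ef\otimes f\|_{\rm HS}\le s/n$. Set $\rho_n=0$ if there are none. For any such $f$, the element $f/\max(M,\sqrt s)$ is admissible. Hence $\rho_n\le\max(M,\sqrt s)R_n$.

Let $\theta>\rho_n$. If $A_\theta$ is empty, then so is $H_0$, and the test always rejects. Otherwise $\|\Gamma_\theta\|_{\rm HS}\ge s/n$.

The operator $K=\Gamma_\theta/\|\Gamma_\theta\|_{\rm HS}$ is positive semidefinite and annihilates constants. It has finite trace, since $\operatorname{tr}\Gamma_\theta\le M^2$ by Fatou's lemma. Its eigenfunction expansion therefore defines a positive semidefinite kernel on a set of full $P$-measure, which we extend by zero.

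By the characterization of the least-norm point of a convex set, every $f\in A_\theta$ satisfies $\langle\Gamma_\theta,f\otimes f\rangle_{\rm HS}\ge\|\Gamma_\theta\|_{\rm HS}^2$. Thus
$$\langle f,Kf\rangle\ge s/n\qquad\text{for all }f\in A_\theta. \tag{8}$$
Under $H_0$ we have $dQ/dP-1\in A_\theta$, so Lemma 8 applies. We have shown that
$$\theta_n^{\rm ker}\le\rho_n\le\max(M,\sqrt s)R_n. \tag{9}$$
∎

### B.2 Proof of Theorem 2

Only the first inequality remains, and we may assume $R=R_n>0$.

**Step 1: Gaussian replacement.** Conditioning an admissible $Y$ on a finite $\sigma$-field decreases $\mathbb EY(x)^2$. It also decreases $\mathbb EY\otimes Y$ in the positive semidefinite order, and hence in Hilbert–Schmidt norm. Such conditional expectations approximate $Y$ in mean square. By Assumption 1, finitely valued elements therefore suffice in (5).

Multiplying each value by the square root of its probability, we obtain $f_1,\dots,f_J$ such that, with $\Gamma=\sum_jf_j\otimes f_j$,
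$$\sum_jf_j^2\le1,\qquad\|\Gamma\|_{\rm HS}\le\frac1n,\qquad\sum_j\|f_j\|_D^2\ge\frac{R^2}2 .$$
Define $Vz=\sum_jz_jf_j$, so that $\Gamma=VV^*$, and let $G=Vg$. By (2), $\mathbb E\|G\|_D^2\ge R^2/(2C^2)$. Lemma 9 gives
$$\Pr\big(\|G\|_D\ge R/(2C)\big)\ge1/20. \tag{10}$$

**Step 2: Truncation.** Put $T=2\sqrt{\log(26C)}$ and $p=e^{-T^2/2}=(26C)^{-2}$. Choose a smooth odd function $\psi$ with
$$0\le\psi'\le1,\qquad|\psi|\le2T,\qquad\psi(t)=t\ \text{ for }|t|\le T.$$
Let $r(t)=t-\psi(t)$. Then $r$ is odd and $0\le r'(t)\le1\{|t|>T\}$. Each $G(x)$ has variance at most one, so (F2) gives
$$\big|\mathbb E\,r(G(x))\,r(G(y))\big|\le p\,|\Gamma(x,y)|,$$
including when $x=y$. Hence $r(G)/\sqrt p$ is admissible, and $\mathbb E\|r(G)\|_D^2\le pR^2$. By Markov's inequality,
$$\Pr\big(\|r(G)\|_D\ge R/(4C)\big)\le16C^2p\le1/40 .$$
Together with (10), this shows that $\mathcal A=\{\|\psi(G)\|_D\ge R/(4C)\}$ has probability at least $1/40$.

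Let $W(g)=\Pi\psi(Vg)$, $a=1/(8T)$ and $f=aW(g)$. Then $Pf=0$ and $|f|\le1/2$. On $\mathcal A$ we have $\|f\|_D\ge R/(32CT)$.

**Step 3: Indistinguishability.** Let $g'$ be an independent copy of $g$, and put $F=na^2\langle W(g),W(g')\rangle$. Since $W$ is odd, $\mathbb EW(g)=0$. The derivative of $W$ at $g$ in the direction $h$ is $\Pi(\psi'(Vg)Vh)$. Apply (F1) first in $g$ and then in $g'$, holding the other variables fixed. This gives
$$\mathbb Ee^{2F}\le\mathbb E\exp(h^\top Bh'),\qquad B=\frac{\pi^2}2na^2\,V^*SV .$$
Here $S=\psi'(Vg)\,\Pi\,\psi'(Vg')$, with the outer factors acting by multiplication, so $\|S\|_{\rm op}\le1$. By Cauchy–Schwarz,
$$\|V^*SV\|_{\rm HS}^2=\operatorname{tr}(S^*\Gamma S\Gamma)\le\|\Gamma\|_{\rm HS}^2\le n^{-2}.$$
Thus $\|B\|_{\rm HS}\le5a^2$ for all $g,g'$. We have $\det(I-B^\top B)\ge1-\|B\|_{\rm HS}^2$ and $a<0.035$, so
$$\mathbb Ee^{2F}\le(1-25a^4)^{-1/2}\le1+25a^4 .$$
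Jensen's inequality gives $\mathbb Ee^F\ge1$, and hence $\mathbb E(e^F-1)^2\le25a^4$. Lemma 10 applies with $\eta=5a^2$, because $200a^2<4/9$. We conclude that $\theta_n^*\ge R/(32CT)$, which is the claimed bound. ∎

### B.3 Proof of Theorem 3

If $D(Q,Q')\ge\theta$, then $d(Q-Q')/dP\in A_\theta$. The first claim follows from (8) and Lemma 8. For the second, take $Q'=P$ and simulate the second sample. This turns any two-sample test into a randomized one-sample test, to which Theorem 2 applies. ∎

### B.4 A Family of Problems That Are Hard for Kernels

Let $m\ge3$, and let $P$ be uniform on $\mathcal X_m=\{1,\dots,m\}\times\{\pm1\}$. For a signed measure $\delta$, put $b_i(\delta)=\delta(i,+1)-\delta(i,-1)$.

**Lemma 11.** *Let $\|\delta\|_D=N(b(\delta))$, where $N$ is a seminorm on $\mathbb R^m$ with $N(e_i)\ge1$ for every $i$. Define*
$$B(N)=\sup\{N(b):\ |b|_2\le m^{1/4},\ |b|_\infty\le\sqrt{\log m}\}.$$
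*For all sufficiently large $n$,*
$$\theta_n^{\rm ker}\ge\frac{c\,m^{1/4}}{\sqrt{mn}},\qquad\theta_n^*\le\frac{c'B(N)}{\sqrt{mn}} .$$

*Proof.* The functions $u_i(j,\epsilon)=\sqrt m\,\epsilon\,1\{j=i\}$ are centred and orthonormal. Extend them to an orthonormal basis $u_1,\dots,u_{2m-1}$ of the centred functions. Let $Z_n$ have coordinates $n^{-1/2}\sum_lu_i(X_l)$.

*Kernel tests.* Let $\gamma\in(0,1)$ be an absolute constant to be chosen, and put $r=\gamma m^{1/4}$. For large $n$, the laws $Q^{(i)}=(1+ru_i/\sqrt n)P$, $i\le m$, satisfy Assumption 2 and $D(Q^{(i)},P)\ge r/\sqrt{mn}$. Under $P$, the vector $Z_n$ converges in law to a standard Gaussian $Z$. Under $Q^{(i)}$, it converges to $Z+re_i$.

Suppose that a kernel test certifies $r/\sqrt{mn}$ for infinitely many $n$. Its rejection region has the form
$$p_n(Z_n)\le t_n,\qquad p_n(z)=z^\top A_nz+v_n^\top z,$$
with $A_n$ symmetric. The test is not constant, so we may normalize $\|A_n\|_{\rm HS}^2+|v_n|_2^2=1$.

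Pass to a subsequence along which $(A_n,v_n)\to(A,v)$ and $t_n\to t\in[-\infty,\infty]$. Write $p$ for the limiting polynomial. A nonconstant polynomial of a Gaussian vector has no atoms, so
$$\Pr(p(Z)\le t)\ge2/3,\qquad\Pr(p(Z+re_i)\le t)\le1/3\quad\text{for all }i\le m .$$
In particular, $t$ is finite. For $I$ uniform on $\{1,\dots,m\}$,
$$\mathbb E|p(Z+re_I)-p(Z)|\le2r\,\mathbb E|Ae_I|_2+r^2\,\mathbb E|A_{II}|+r\,\mathbb E|v_I|\le\frac{3r+r^2}{\sqrt m}\le4\gamma .$$
Since $\mathrm{Var}\,p(Z)\ge1$, (F3) and Markov's inequality give $1/3\le c_0\sqrt\varepsilon+4\gamma/\varepsilon$ for every $\varepsilon>0$. This is false if $\varepsilon$ and then $\gamma$ are small enough.

*A better test.* Write $b=b(Q)$ and $f=dQ/dP-1$, so that $\langle f,u_i\rangle=\sqrt m\,b_i$ for $i\le m$. We reject $H_0$ when both of the following checks pass.

The first check is the test of Lemma 8 with $K_0=\Pi/\sqrt{2m-1}$ and with $\beta/2$ in place of $\beta$. Let $s'$ be the corresponding value of $s$. Since $\langle f,K_0f\rangle\ge\sqrt{m/2}\,|b|_2^2$, this check passes with probability at most $\alpha$ when
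$$\sqrt{mn}\,|b|_2\ge\sqrt{s'}\,m^{1/4}. \tag{11}$$

The second check is $\max_{i\le m}|Z_{n,i}|\le z$, where $z=\sqrt{2\log(4m/\beta)}$. Under $P$, it passes with probability at least $1-\beta/2$ for large $n$. Under $Q$, the coordinate $Z_{n,i}$ has mean $\sqrt{m n}\,b_i$ and variance at most $M$. By Chebyshev's inequality, the check passes with probability at most $\alpha$ when
$$\sqrt{mn}\,|b|_\infty\ge z+\sqrt{M/\alpha}. \tag{12}$$

The combined test has power at least $1-\beta$ at $P$. For a large enough $c'$, the inequality $\sqrt{mn}\,N(b)>c'B(N)$ forces (11) or (12). ∎

### B.5 Proof of Theorem 4

The upper bound follows from Theorem 2 and (3).

For the lower bound, fix $0<C_0<C_2(D)$. Choose $\delta_1,\dots,\delta_J$ with $\sum_j\|\delta_j\|_D^2=1$ such that the seminorm $\nu(z)=\|\sum_jz_j\delta_j\|_D$ satisfies $\mathbb E\nu(g)^2<C_0^{-2}$. Note that $\nu(z)\le|z|_2$.

Let $\zeta_1,\dots,\zeta_m$ be independent and uniform on $\{\pm\sqrt J\,e_j:j\le J\}$. They are centred with identity covariance. Define
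$$N(b)^2=\mathbb E\,\nu\Big(\sum_{i=1}^mb_i\zeta_i\Big)^2 .$$
Then $N(e_i)=1$ and $N(b)\le\sqrt J\,|b|_2$.

We first realize $N$ by slicing. Let $P_0$ be the probability measure proportional to $\sum_j|\delta_j|$. For $\omega=(\zeta_1,\dots,\zeta_m)$, let $T_\omega$ send the point $(i,\pm1)\in\mathcal X_m$ to
$$P_0\pm\kappa\sum_j\zeta_{ij}\delta_j. \tag{13}$$
These are probability measures when $\kappa>0$ is small. For $\delta$ of mass zero, the terms involving $P_0$ cancel, so the sliced seminorm is $\kappa N(b(\delta))$. The factor $\kappa$ does not affect ratios of margins.

Next consider any sequence of unit vectors $b$, in any dimensions, with $|b|_\infty\to0$. By the Lindeberg theorem, $\sum_ib_i\zeta_i$ converges in law to $g$ in $\mathbb R^J$. Its fourth moments are bounded, so $N(b)^2\to\mathbb E\nu(g)^2$. Hence there is $\varepsilon_0>0$, independent of $m$, such that
$$|b|_\infty\le\varepsilon_0|b|_2\quad\Longrightarrow\quad N(b)\le|b|_2/C_0 .$$
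Every other $b$ satisfies $N(b)\le\sqrt J\,|b|_\infty/\varepsilon_0$. For large $m$ it follows that
$$B(N)\le\max\Big\{\frac{m^{1/4}}{C_0},\frac{\sqrt{J\log m}}{\varepsilon_0}\Big\}=\frac{m^{1/4}}{C_0}.$$
Lemma 11 gives $\Delta(D)\ge cC_0$. Let $C_0\uparrow C_2(D)$. ∎

### B.6 Proof of Theorem 5

**Lower bound.** Write $q=q(D)$. If $q=2$, it suffices that $\Delta_d(D)\ge1$.

If $q>2$, the normed space defined by $D$ is infinite-dimensional. Apply (F4) to its completion and approximate. This gives $\delta_1,\dots,\delta_m$ such that $N(b)=\|\sum_ib_i\delta_i\|_D$ satisfies $|b|_q\le N(b)\le2|b|_q$.

As in (13), the single Markov kernel $(i,\pm1)\mapsto P_0\pm\kappa\delta_i$ realizes a multiple of $N$. The inequality $|b|_q\le|b|_2^{2/q}|b|_\infty^{1-2/q}$ gives $B(N)\le2m^{1/(2q)}\sqrt{\log m}$. Lemma 11 with $m=\lfloor d/2\rfloor$ now yields
$$\Delta_d(D)\ge c\,d^{1/4-1/(2q)}/\sqrt{\log d}.$$

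**Upper bound.** Let $q\in[2,\infty]$. Consider a discrepancy with finite cotype $q$ constant $C_q$ on at most $d$ points, where $d\ge2$. We show that
$$\rho_n\le c\,C_q\,d^{1/4-1/(2q)}\sqrt{\log d}\;\theta_n^*. \tag{14}$$
By (3) and (9), this suffices: let $q\downarrow q(D)$, or take $q=\infty$ if $q(D)=\infty$. The idea is to replace the Gaussian process of Theorem 2 by a sum of only about $\sqrt d$ perturbations.

*Construction.* Fix $0<\theta<\rho_n$ and put $L=\lceil\sqrt d\rceil$. Take a finitely supported law on $A_\theta$ with $\|\mathbb Ef\otimes f\|_{\rm HS}\le s/n$. Its second-moment operator has rank at most $d$, so $\mathbb E\|f\|_2^2\le sL/n$. Condition on $\|f\|_2^2\le2sL/n$, an event of probability at least $1/2$.

Draw $f_1,\dots,f_L$ independently from the conditioned law, and set
$$y_l=\sqrt{n/L}\,f_l,\qquad S=\sum_ly_l\otimes y_l,\qquad\Sigma=\mathbb ES .$$
Then $\|y_l\|_2^2\le2s$ and $\|\Sigma\|_{\rm HS}\le2s$. Moreover,
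$$\mathbb E\sum_{l\ne l'}\langle y_l,y_{l'}\rangle^2\le\|\Sigma\|_{\rm HS}^2\le4s^2 .$$
Split the Gram matrix of the $y_l$ into its diagonal and off-diagonal parts. Markov's inequality shows that $\mathcal E=\{\|S\|_{\rm op}\le6s\}$ has probability at least $3/4$.

Let $G=L^{-1/2}\sum_lg_lf_l$ and $T=M\sqrt{2\log(40d)}$. Conditionally on the $f_l$, inequality (2) and Lemma 9 show that
$$\|G\|_D\ge\theta_1:=\frac{\theta L^{1/q-1/2}}{\sqrt2\,C_q}$$
with probability at least $1/20$. Under the same conditioning, each $G(x)$ is Gaussian with variance at most $M^2$, so $\max_x|G(x)|>T$ with probability at most $1/40$. Thus
$$\mathcal A=\mathcal E\cap\{\|G\|_D\ge\theta_1\}\cap\{\max_x|G(x)|\le T\}$$
has probability at least $3/160$. We apply Lemma 10 to $aG$, where $a=\min\{1/T,\,1/(50\sqrt s)\}$.

*Second moment.* Let primes denote independent copies, and put $F=na^2\langle G,G'\rangle$. Conditionally on the $f_l$, the element $\sqrt n\,G$ is Gaussian with covariance $S$. On $\mathcal E\cap\mathcal E'$, the eigenvalues of $4a^4SS'$ lie in $[0,1/2]$. On that event,
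$$\mathbb E[(e^F-1)^2\mid S,S']\le\det(I-4a^4SS')^{-1/2}-1\le e^{4a^4\operatorname{tr}(SS')}-1. \tag{15}$$

For independent variables $\xi_l\in[0,1]$, we have $\mathbb Ee^{\sum_l\xi_l}\le e^{2\sum_l\mathbb E\xi_l}$. On $\mathcal E$, apply this conditionally on $S$ to $\xi_l=4a^4\langle y_l',Sy_l'\rangle\le48a^4s^2$. It gives
$$\mathbb E\big[e^{4a^4\operatorname{tr}(SS')}\mid S\big]\le e^{8a^4\operatorname{tr}(S\Sigma)} .$$
Apply it again to $\xi_l=8a^4\langle y_l,\Sigma y_l\rangle\le32a^4s^2$. It gives
$$\mathbb Ee^{8a^4\operatorname{tr}(S\Sigma)}\le e^{16a^4\|\Sigma\|_{\rm HS}^2}\le e^{64a^4s^2}\le1+128a^4s^2 .$$
The right side of (15) is nonnegative, so the indicators of $\mathcal E'$ and $\mathcal E$ may be dropped in turn during these two steps. Therefore
$$\mathbb E[(e^F-1)^21_{\mathcal E}1_{\mathcal E'}]\le128a^4s^2.$$
Since $\sqrt{128}\,a^2s<\frac49\cdot\frac3{160}$, Lemma 10 gives $\theta_n^*\ge a\theta_1$. Letting $\theta\uparrow\rho_n$ proves (14). ∎

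### B.7 Proof of Proposition 6

Take all constants, and $\rho_n$, at $M=2$. Enlarging the null hypothesis preserves every lower bound on a margin. It remains to extend the upper bounds in (9) and Lemma 11.

Let there be $d\ge2$ points, with smallest mass $p_{\min}$, and put $K_0=\Pi/\sqrt{d-1}$. Every $Q$ satisfies $Q\le P/p_{\min}$. If $Q\le2P$ fails, then $f=dQ/dP-1$ satisfies $\langle f,K_0f\rangle\ge p_{\min}/\sqrt d$.

Now apply Lemma 8 with $1/p_{\min}$ in place of $M$, which does not decrease the threshold. For large $n$, a test of that lemma with $K\succeq K_0/2$ therefore rejects with probability at most $\alpha$ under every such $Q$. This covers the first check in Lemma 11.

In Algorithm 1, replace $K$ by $(K+K_0)/2$. The preceding argument covers all $Q$ for which $Q\le2P$ fails. For $Q\le2P$ in $H_0$, the quadratic form is at least $s/(2n)$ by (8), so Lemma 8 applies directly. ∎

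### B.8 Proof of Proposition 7

We use (7) with $\varphi_t=1_{(-\infty,t]}$ and Lebesgue measure $\lambda$.

For the upper bound, fix an admissible $\Gamma$ and points $t_j\in I_j$. The vectors $v_j=2^{j/2}\Pi\varphi_{t_j}$ satisfy $|\langle v_i,v_j\rangle|\le2^{-|i-j|/2}$. By the Schur test, their Gram matrix has operator norm at most $6$. With $a_j=2^j\sigma_\Gamma(t_j)$, it follows that
$$\sum_j4^{-j}a_j^4=\sum_j\langle v_j,\Gamma v_j\rangle^2\le36\,\|\Gamma\|_{\rm HS}^2\le36/n^2 .$$
The pointwise constraint and Minkowski's inequality give $\sigma_\Gamma(t)\le P|\Pi\varphi_t|$, so $a_j\le2$. Thus $(a_j/\sqrt6)$ is feasible for $w_n$. Taking the supremum over the $t_j$ gives $\int\sigma_\Gamma\,d\lambda\le\sqrt6\,w_n$.

For the lower bound, let $(a_j)$ be feasible and define
$$f_j=1\{2^{-j-2}<F\le2^{-j-1}\}-1\{2^{-j-2}<1-F\le2^{-j-1}\}.$$
These functions are centred, have disjoint supports, and satisfy $\|f_j\|_2^2=2^{-j-1}$. So $Y=\sum_ja_jg_jf_j$ is admissible. For $t\in I_j$ we have $\langle\varphi_t,f_j\rangle=2^{-j-2}$. Hence
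$$\int\sigma_\Gamma\,d\lambda\ge\frac14\sum_j2^{-j}L_ja_j .$$

Finally, substitute $z_j=\sqrt n\,2^{-j/2}a_j$ in the definition of $w_n$. By the duality of $\ell_4$ and $\ell_{4/3}$, the sequence $\sqrt n\,w_n$ increases to $\big(\sum_j(2^{-j/2}L_j)^{4/3}\big)^{3/4}$. ∎
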